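# Interactive Fano from Two Tangent Lines: A Direct Proof of the Unifying Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The interactive Fano method of Chen, Foster, Han, Qian, Rakhlin, and Xu (2024) is a single inequality that yields the lower bounds of Fano, Le Cam, and Assouad, as well as those based on the Decision-Estimation Coefficient. Its existing proofs reduce the experiment to one bit by data processing, and then invert a Bernoulli divergence by means of a monotonicity lemma. We give a proof that needs neither step. The true likelihood ratio is compared with a two-valued one that has exactly the target failure probability, and the theorem follows by integrating the tangent-line inequality for a convex function. The proof covers every $f$-divergence, prior, algorithm, and reference distribution, with no loss in constants.

## 1 Introduction

The difficulty of a learning problem with model class $\mathcal M$ is commonly measured by the minimax risk

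$$
\inf_{\mathtt{ALG}}\ \sup_{M\in\mathcal M}\ \mathbb E^{M,\mathtt{ALG}}[L(M,X)],
$$

where $X$ records a run of the algorithm and $L$ is a loss. When data are collected passively, this quantity is usually bounded from below by the methods of Assouad, Fano, and Le Cam (Yu, 1997). When the algorithm chooses what to observe, Foster et al. (2021) bound it through the Decision-Estimation Coefficient (DEC).

Chen et al. (2024) derive both families of bounds from their main result, the *interactive Fano method* (their Theorem 2). Informally, it says that an algorithm which often fails on "ghost data", drawn independently of the model, must also often fail on real data of a similar law. The statement involves a Bernoulli divergence at a *target* failure probability $\delta$. Earlier proofs first bound the Bernoulli divergence at the algorithm's *unknown* failure probability, and then need a separate argument to compare the two. We ask whether this intermediate quantity can be avoided.

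### 1.1 Contributions

**A direct proof (Section 3).** We prove the theorem by linearizing $f$ at two points determined by the target $\delta$. The unknown failure probability then enters linearly, and nothing has to be inverted. The proof consists of one definition and one displayed inequality, with no lemmas. The same computation handles singular reference distributions and bounded transforms of the loss.

**Choosing the divergence (Section 4).** As a by-product, the point where the two tangent lines cross identifies a hockey-stick divergence that certifies the same lower bound as $D_f$.

### 1.2 Preliminaries

Let $f:[0,\infty)\to(-\infty,\infty]$ be convex and finite on $(0,\infty)$, with $f(1)=0$ and $f(0)=f(0^+)$. Write $f'$ for its right derivative. Because the difference quotients of $f$ are monotone, $f'$ is finite and nondecreasing on $(0,\infty)$, and

$$
f(z)-f(w)\ \ge\ f'(w)(z-w)\qquad\text{for all } z\ge0,\ w>0. \tag{1}
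$$

These are the only facts about convexity that we need.

For $P\ll Q$, set $D_f(P,Q)=\mathbb E_Q[f(dP/dQ)]$. This is the definition in Chen et al. (2024), and we work with it first. Section 3.1 removes the requirement of absolute continuity.

## 2 Interactive Statistical Decision Making

We use the framework of Chen et al. (2024). A model $M\in\mathcal M$ and an algorithm $\mathtt{ALG}$ determine a law $\mathbb P^{M,\mathtt{ALG}}$ on an outcome space $\mathcal X$, and the outcome $X$ incurs a loss $L(M,X)\ge0$. In estimation, $X$ is a sample together with an estimate. In bandits and reinforcement learning, it is the history of play together with a final decision. As usual, we assume that the loss, the laws, and their divergences depend measurably on their arguments.

### 2.1 Background on Proofs of Fano-Type Bounds

**Reduction to one bit.** The proof in Chen et al. (2024) has three steps.

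1. The average divergence is identified with a divergence between two joint laws on $\mathcal M\times\mathcal X$.
2. The data-processing inequality is applied to the indicator of success.
3. The map $x\mapsto D_f(\mathrm{Bern}(x),\mathrm{Bern}(y))$ is shown to be nondecreasing on $[y,1]$, by constructing a binary channel and applying data processing again. A case distinction then inverts the bound from step 2.

Bongole, Oechtering, and Skoglund (2026) re-derive and extend the theorem along the same three steps, and this is the simplest earlier proof we know. The reduction to one bit has a longer history in passive estimation (Gushchin, 2003; Chen, Guntuboyina, and Zhang, 2016; Gerchinovitz, Ménard, and Stoltz, 2020).

**Convexity and tangent bounds.** For finitely many hypotheses, Guntuboyina (2011) obtains the reduction from Jensen's inequality. He then linearizes the resulting Bernoulli divergence (his Corollary II.2), as do Chen, Guntuboyina, and Zhang (2016, Section 3) for general priors. The inequality in (4) below has the same form as their linearized bounds. They deduce it from the reduction, whereas we obtain it directly from (1).

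**Additional related work.** Inequality (1) is the Young–Fenchel inequality at the slope $f'(w)$, so our argument belongs to the variational approach to change of measure (see, e.g., Esposito, Gastpar, and Issa, 2021). In particular, Liu, Fan, and Gündüz (2026) note that optimizing over two-valued test functions recovers the Bernoulli divergence. Verifying a guessed minimizer by a first-order condition is also a familiar device from the theory of information projections (Csiszár, 1975). Our contribution is the observation that one explicit guess proves the whole theorem, including the inversion step.

## 3 A Direct Proof of the General Lower Bound

**Motivation.** Suppose we want to reweight the ghost data so that the failure probability drops to $\delta$, at the least cost in divergence. The natural guess is to use one constant weight on the success event and another on the failure event. The proof compares the true likelihood ratio with this guess.

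For $\rho,\delta\in[0,1]$, let

$$
\mathsf d_{f,\delta}(\rho)=
\begin{cases}
D_f(\mathrm{Bern}(1-\delta),\mathrm{Bern}(\rho)), & \rho\le 1-\delta,\\
0, & \rho>1-\delta.
\end{cases}
$$

**Theorem 1 (Interactive Fano method; Chen et al., 2024).** *Consider any $f$-divergence, algorithm $\mathtt{ALG}$, prior $\mu$ on $\mathcal M$, and level $\Delta>0$. For a distribution $\mathbb Q$ on $\mathcal X$, put $\rho_{\Delta,\mathbb Q}=\mathbb P_{M\sim\mu,\,X\sim\mathbb Q}(L(M,X)<\Delta)$, and let*

$$
\delta^\star=\sup_{\mathbb Q,\ \delta\in[0,1]}\Big\{\delta:\ \mathbb E_{M\sim\mu}\big[D_f(\mathbb P^{M,\mathtt{ALG}},\mathbb Q)\big]<\mathsf d_{f,\delta}(\rho_{\Delta,\mathbb Q})\Big\}, \tag{2}
$$

*with $\sup\emptyset=0$. Then*

$$
p:=\mathbb P_{M\sim\mu,\,X\sim\mathbb P^{M,\mathtt{ALG}}}\big(L(M,X)\ge\Delta\big)\ \ge\ \delta^\star,
$$

*and consequently*

$$
\sup_{M\in\mathcal M}\mathbb E^{M,\mathtt{ALG}}[L(M,X)]\ \ge\ \mathbb E_{M\sim\mu}\mathbb E^{M,\mathtt{ALG}}[L(M,X)]\ \ge\ \Delta\,\delta^\star .
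$$

**Proof of Theorem 1.** Fix a pair $(\mathbb Q,\delta)$ satisfying the condition in (2). Abbreviate that condition as $D<d$, and write $\rho=\rho_{\Delta,\mathbb Q}$. We must show that $p\ge\delta$. We may assume $\delta>0$, and also $\rho>0$, since $\rho=0$ gives $p=1$ by absolute continuity.

Let $\mathbb E_0=\mathbb E_{M\sim\mu}\mathbb E_{X\sim\mathbb Q}$ and $Z=\frac{d\mathbb P^{M,\mathtt{ALG}}}{d\mathbb Q}(X)$. Since $d>D=\mathbb E_0[f(Z)]\ge f'(1)\,\mathbb E_0[Z-1]=0$, we have $\rho\le1-\delta$. Define

$$
W=\begin{cases}
a:=(1-\delta)/\rho & \text{on }\{L<\Delta\},\\
b:=\delta/(1-\rho) & \text{on }\{L\ge\Delta\},
\end{cases}
\qquad\text{so that } 0<b\le1\le a. \tag{3}
$$

Then $\mathbb E_0[f(W)]=d$. The difference $Z-W$ integrates to $(1-p)-(1-\delta)=\delta-p$ over the first event, and to $p-\delta$ over the second. Hence, by (1),

$$
0\ >\ D-d\ =\ \mathbb E_0\big[f(Z)-f(W)\big]\ \ge\ \mathbb E_0\big[f'(W)(Z-W)\big]\ =\ \big(f'(a)-f'(b)\big)(\delta-p). \tag{4}
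$$

As $f'(a)\ge f'(b)$, this forces $p>\delta$. The bound in expectation follows from $L\ge\Delta\,\mathbf 1\{L\ge\Delta\}$. $\qquad\blacksquare$

None of the three steps in Section 2.1 is carried out here.

- **No divergence between joint laws.** The expectation $\mathbb E_0$ is an iterated integral, so the density $Z$ is used for one model at a time. All the integrals exist because $f(Z)\ge f'(1)(Z-1)$.
- **No data processing.** The quantity $D_f(\mathrm{Bern}(1-p),\mathrm{Bern}(\rho))$ never appears, and the only estimate is the pointwise inequality (1).
- **No inversion.** The right side of (4) is linear in $p$. We need no monotonicity lemma for Bernoulli divergences, no auxiliary channel, and no comparison between $1-p$ and $\rho$.

### 3.1 Removing absolute continuity

Hellinger distance and total variation are often applied to pairs with $P\not\ll Q$. If $dP=Z\,dQ+dP_\perp$ is the Lebesgue decomposition, the standard extension of the definition is

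$$
D_f(P,Q)=\mathbb E_Q[f(Z)]+f'(\infty)\,P_\perp(\mathcal X),
$$

where $f'(\infty)=\sup_{w>0}f'(w)$ and $0\cdot\infty=0$.

**Proposition 2.** *Theorem 1 holds under this extended definition.*

**Proof of Proposition 2.** Keep the notation $D,d,\rho$, with $D<d$ and $\delta>0$. For arbitrary $a,b\in(0,\infty)$, let $W$ equal $a$ on $\{L<\Delta\}$ and $b$ elsewhere. Integrate $f(Z)\ge f(W)+f'(W)(Z-W)$ against $\mathbb Q$, and integrate $f'(\infty)\ge f'(W)$ against the singular part of $\mathbb P^{M,\mathtt{ALG}}$. Adding the two and averaging over $M$ gives

$$
D\ \ge\ \rho f(a)+(1-\rho)f(b)+f'(a)\big(1-p-\rho a\big)+f'(b)\big(p-(1-\rho)b\big). \tag{5}
$$

The choice $a=b=1$ gives $D\ge0$, so again $\rho\le1-\delta$.

If $\rho>0$, choose $a,b$ as in (3). If $\rho=0$, then $d=f(\delta)+(1-\delta)f'(\infty)$, and we choose $b=\delta$ and $a\ge1$ so large that $f(\delta)+(1-\delta)f'(a)>D$. Either way, (5) yields $0>(f'(a)-f'(b))(\delta-p)$ with $a\ge b$, and so $p>\delta$. $\qquad\blacksquare$

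### 3.2 Recovering related lower bounds

The derivation of (5) does not use the condition $D<d$, so it applies to every $\mathbb Q$.

**Example 1 (Generalized Fano inequality).** For $f(z)=z\log z$, inequality (5) reads

$$
D\ \ge\ 1-\rho a-(1-\rho)b+(1-p)\log a+p\log b.
$$

Given $\bar\rho\in(0,1)$ with $\rho\le\bar\rho$, take $a=1/(2\bar\rho)$ and $b=1/2$. Then $\rho a+(1-\rho)b\le1$, and therefore

$$
p\ \ge\ 1-\frac{D+\log2}{\log(1/\bar\rho)}.
$$

When $\mathbb Q=\mathbb E_{M\sim\mu}\mathbb P^{M,\mathtt{ALG}}$, the quantity $D$ is the mutual information $I(M;X)$. Taking $\bar\rho=\sup_x\mu(M:L(M,x)<\Delta)$ gives the generalized Fano bound of Chen et al. (2024, Proposition 3). $\triangleleft$

**Example 2 (Bounded transforms of the loss).** Replace the success indicator by any measurable $\phi(M,X)\in[0,1]$, so that $\rho$ and $1-p$ are the means of $\phi$ under ghost and real data. Multiply (1) at $w=a$ by $\phi$, multiply (1) at $w=b$ by $1-\phi$, and add. Integrating as before gives (5) unchanged, and the rest of the proof of Proposition 2 applies. This recovers Corollary 1 of Bongole, Oechtering, and Skoglund (2026) without their auxiliary randomization. $\triangleleft$

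## 4 Application: Choosing the Divergence

Inequality (4) sees $f$ only through two tangent lines, so $f$ can be replaced by their maximum. Up to scaling and an affine term, this maximum is

$$
f_\gamma(z)=(z-\gamma)_+-(1-\gamma)_+,
$$

which generates a hockey-stick divergence.

**Corollary 3.** *Suppose that $\mathbb P^{M,\mathtt{ALG}}\ll\mathbb Q$ for $\mu$-almost every $M$, and that $(\mathbb Q,\delta)$ satisfies the condition in (2) for $f$, with $\delta>0$ and $\rho_{\Delta,\mathbb Q}>0$. Then it also satisfies the condition for $f_\gamma$, where $\gamma\in[b,a]$ is the point at which the tangents to $f$ at the two values in (3) cross.*

**Proof of Corollary 3.** By (4), $\kappa:=f'(a)-f'(b)>0$. Each tangent lies weakly above the other at its own point of contact, so they cross at some $\gamma\in[b,a]$. Their maximum $g$ equals $\kappa f_\gamma$ plus an affine function. Moreover $g\le f$, with equality at $a$ and $b$. Since $\mathbb E_0[Z]=\mathbb E_0[W]=1$,

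$$
\kappa\,\mathbb E_0\big[f_\gamma(Z)-f_\gamma(W)\big]=\mathbb E_0\big[g(Z)-g(W)\big]\le\mathbb E_0\big[f(Z)-f(W)\big]<0 .
$$

Dividing by $\kappa$ gives the condition in (2) for $f_\gamma$. $\qquad\blacksquare$

The existence of some such $\gamma$ also follows from the known representation of $f$-divergences as mixtures of hockey-stick divergences (Sason and Verdú, 2016). It is consistent with the treatment of $f$-divergence bounds as relaxations of a Neyman–Pearson bound in Esposito (2026). The tangent lines supply an explicit $\gamma$ that depends only on $f$, $\delta$, and $\rho_{\Delta,\mathbb Q}$.
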